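\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathsf P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nodes}{\mathsf U}
\newcommand{\Res}{\textsc{Resolve}}

\begin{document}

\title{\huge On the Fundamental Limits of Early Termination in Random Access with Ternary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Early termination keeps random access timely by dropping packets that have contended for too long. We study what it can achieve over all protocols for the infinite-population Poisson collision channel with ternary feedback. First, dropping never buys throughput: no protocol delivers more than the classical lossless capacity $C$, whatever fraction of the traffic it gives up. Second, let a packet contend for at most $L$ slots, counted from its first transmission. The minimum loss rate then tends to $1-C/\lambda$ at loads $\lambda\ge C$, and is $2^{-L+O(L^{1/3})}$ at every load $\lambda<C$. The loss exponent thus stays at one bit per slot all the way to capacity. For tree protocols, which treat one collision at a time, the optimum at loads below $0.487$ is $2^{-L+\Theta(L^{1/3})}$. It follows that $\nodes$ Poisson sources, served below capacity without regard to identity or age, can stay within a bounded distance of the ideal age of information with a limit of $(1+o(1))\log_2\nodes$ slots, and no fewer. Finally, if waiting time is counted as well, no protocol started from an empty system has a better delay exponent than an M/D/1 queue of service rate $C$.
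\end{abstract}

\section{Introduction}\label{sec:intro}

Status updates lose their value as they wait. When many sensors report over a shared channel, a protocol must therefore decide how long a collided packet deserves to be retransmitted. Persistence delays fresher data, while giving up leaves the receiver uninformed until the next update. Both effects enter the age of information (AoI), the time since the freshest delivered update was generated.

The classical theory of collision resolution avoids this decision by delivering every packet. It began with tree algorithms \cite{Capetanakis79,Tsybakov78,Massey81} and led to the capacity $C$, the supremum of the Poisson loads that can be carried without loss and with finite mean delay \cite{Pippenger81,Molle82}. Its value is unknown, but $0.487<C<0.569$ \cite{Bertsekas92,Tsybakov87}. Particular splitting algorithms have also been analyzed under deadlines \cite{Paterakis89,Panwar93}, and discarding updates before they contend is known to improve AoI \cite{Chen22}.

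Recently, Munari and Stefanovi\'c \cite{Munari25} analyzed the gated Capetanakis algorithm with \emph{early termination}, in which contention stops after a fixed number of slots and unresolved packets are dropped. They found that truncation improves AoI at high load and harms it at low load, and they tuned its length numerically. Their study raises the question of how much of this trade-off belongs to the channel, and how much to the algorithm. The answer cannot be read off the lossless theory, since a lossy protocol may abandon precisely those collisions that are expensive to resolve. For backoff protocols the difference is drastic: all of them are unstable, yet dropping after a fixed number of collisions stabilizes them \cite{Goldberg26}.

In this work we optimize over all protocols with ternary feedback, and obtain the following results.
\begin{itemize}
\item Dropping cannot raise the throughput above $C$ (Theorem~\ref{thm:cap}). The proof does not need the value of $C$.
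\item At every load below $C$, the optimal loss rate with $L$ slots of contention is $2^{-L+O(L^{1/3})}$. One lossless protocol, simply truncated, attains this for all $L$ (Theorem~\ref{thm:loss}).
\item For tree protocols the cube-root term is unavoidable (Theorem~\ref{thm:tree}).
\item These results determine the shortest contention that keeps AoI essentially ideal, for protocols that ignore the identity and age of the sources (Theorem~\ref{thm:age}).
\item The price of approaching capacity is paid in waiting time, for which we give a bound of sphere-packing type (Theorem~\ref{thm:delay}). Earlier delay converses include \cite{Tsybakov91,Hajek94}. Ours is expressed through $C$ itself.
\end{itemize}

Several of our tools have precedents. Drawing nearly Poisson groups from a large backlog is the idea behind stabilized ALOHA \cite{Hajek82} and batch resolution \cite{Cidon88}. Skipping slots that are certain to collide is due to Massey \cite{Massey81}. Lemma~\ref{lem:pair} is a form of the standard pigeonhole bound for symmetry breaking, see, e.g., \cite{Newport14}, and \cite{Zhang26} for exponents on other channels. The proof of Theorem~\ref{thm:delay} combines the window argument of \cite{Sahai08} with a H\"older change of measure as in \cite{Atar15}.

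\section{System Model}\label{sec:model}

Packets arrive as a Poisson process of rate $\lambda>0$ on $(0,\infty)$, and each contends separately. The \emph{label} of a packet is its arrival time. Slot $t=0,1,\dots$ occupies $(t,t+1]$. A \emph{protocol} selects for each slot a measurable set $Q_t\subseteq(0,t]$ of \emph{enabled} labels, as a function of the past feedback. All undelivered packets with labels in $Q_t$ transmit. The feedback, heard by everyone, is \emph{idle}, \emph{success} or \emph{collision} when zero, one or more packets transmit. After a success the packet is delivered and leaves. The binary digits of the fractional part of its label provide each packet with infinitely many independent fair coins, so private randomization is included.

The \emph{delay} of a packet runs from its arrival to its delivery, and is infinite if it is never delivered. Let $d(T)$ be the expected total delay of the arrivals in $(0,T]$, divided by $\lambda T$. The capacity $C$ is the supremum of the $\lambda$ for which some protocol has $\limsup_T d(T)<\infty$.

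Let $S(T)$ be the number of deliveries in the first $T$ slots. The \emph{loss rate} of a protocol is
\begin{equation}
\eps=1-\liminf_{T\to\infty}\frac{\E[S(T)]}{\lambda T}.
\end{equation}
A protocol thus gains nothing by letting packets pile up. It has \emph{contention limit} $L$ if $Q_s\cap Q_t=\emptyset$ whenever $t-s\ge L$. As in \cite{Munari25}, the limit does not count the wait before contention begins. We denote by $\eps^*(\lambda,L)$ the infimum of $\eps$ over all protocols with contention limit $L$.

A rule for enabling labels is \emph{nested} if, after a collision with enabled set $Q$, it enables only subsets of $Q$ until two successes or another collision have occurred. A \emph{tree protocol} with limit $L$ operates in contention resolution intervals (CRIs) of at most $L$ slots. At the start of a CRI it admits a set of past labels, disjoint from all sets admitted before. It applies a nested rule to them, and drops whatever is undelivered when the CRI ends. Admission, splitting and stopping may all depend on the feedback. The class includes the truncated basic and modified tree algorithms, with any splitting degree or bias, under gated or windowed access. We denote its optimal loss rate by $\eps^*_{\mathsf t}(\lambda,L)$.

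\emph{Notation:} The \emph{mass} of a set of labels is the expected number of arrivals in it. A \emph{batch} is a Poisson process of labels with a density of finite total mass, all present from the start. An \emph{algorithm} is a rule for enabling the labels of a batch. Each feedback history is an event determined by the packets in the sets enabled along it. Hence, given the history, the packets outside those sets still form a Poisson process with the original intensity. Unless stated otherwise, constants may depend on $\lambda$, but not on $L$ or $\nodes$.

\section{Preliminaries}\label{sec:prelim}

We first need a procedure whose duration has the best possible exponential tail. In the Capetanakis algorithm, a pair that fails to separate costs two slots per failure. With three contenders, the last one can therefore be held up for $L$ slots with probability of order $2^{-L/2}$. The following procedure spends only one slot per failure of a pair, although it never learns the size of a collision.

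\medskip\noindent\Res$(G)$, for a group of packets $G$:
\begin{enumerate}
\item All of $G$ transmits. Stop unless there is a collision. Otherwise call $G$ active and start an empty list.
\item Each active packet tosses a coin, and heads transmit.
\begin{itemize}
\item After an idle slot, repeat this step.
\item After a collision, append the tails to the list as one possibly empty group. Keep only the heads active, and repeat this step.
\item After a success, run \Res\ on the tails and then go to step 3.
\end{itemize}
\item All packets in the list transmit. Stop unless there is a collision. Otherwise remove groups from the list, \emph{oldest first}, running \Res\ on each, until a non-empty one has been served. Then repeat this step.
\end{enumerate}
Each recursive call has its own list. The procedure delivers all of $G$, and it is nested.

\begin{lemma}\label{lem:res}
The duration $\tau_k$ of \Res\ on $k$ packets satisfies $\E[\tau_k]\le 4k+1$ and
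\begin{equation}\label{eq:mgf}
\E[z^{\tau_k}]\le 2\Big(\frac{24}{\sqrt{2-z}}\Big)^{k},\qquad 1\le z<2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\tau_0=\tau_1=1$, so let $k\ge2$. Call a toss in step 2 \emph{proper} if both heads and tails occur. Over all calls there are exactly $k-1$ proper tosses. Step 1 is executed on a non-empty group once initially, and at most once more per proper toss. Within a call, step 3 is executed at most once plus once per non-empty listed group, and this is the number of proper tosses of that call. These slots total at most $3k-2$.

The remaining slots are improper tosses and probes of empty groups. An empty group arises from an all-heads toss. It is probed only if a non-empty group follows it in the same list. That later group was created by a toss with at least two heads and one tail, so at least three packets were active at the earlier toss too. Consequently, an improper toss of two packets costs one slot. An improper toss of $s\ge3$ packets costs one slot if all show tails, and at most two if all show heads.

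Condition on the outcomes of the proper tosses. The runs of improper tosses preceding them are independent and geometric. Charge them the costs just given. A run of $s\ge3$ packets has mean cost at most $1/2$, and generating function
\[
\frac{1-2^{1-s}}{1-2^{-s}(z+z^2)}\le3 .
\]
A run of two packets has mean cost $1$, and generating function $1/(2-z)\ge1$. The groups of size two are disjoint, so there are at most $k/2$ of them. Summing the means gives the first claim. Multiplying the generating functions, and using $z^{3k-2}\le8^k$, gives the second.
\end{IEEEproof}

We next turn lossy algorithms into lossless ones. A \emph{trial} is any algorithm run for a fixed number $n$ of slots on a batch of any mass $m$. Its \emph{rate} is $s/n$, where $s$ is its expected number of deliveries. Let $C^*$ be the supremum of the rates of all trials.

For an integer $w$, call an algorithm for a batch of mass $\lambda w$ \emph{admissible} if it delivers every packet, has mean duration less than $w$, and has the following form: a first stage of at most $n_0$ slots, for a constant $n_0$, followed by at most two runs of \Res\ with fresh coins.

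\begin{lemma}\label{lem:recycle}
For every $\lambda<C^*$ there is an admissible algorithm.
\end{lemma}
\begin{IEEEproof}
Fix a trial with $s/n>\lambda$, and choose $0<\eta<\min\{s,1\}$ such that
\begin{equation}\label{eq:eta}
\frac{n}{s-\eta}+8\eta<\frac1\lambda .
\end{equation}
Let $x=\lambda w$, and let $N$ be the size of the batch. Let $y$ be $x$ minus the number of deliveries so far, which everyone knows. While $y\ge\eta x$, and for at most $J=\lceil x/(s-\eta)\rceil$ rounds, do the following. Each remaining packet joins the round with probability $m/y$ and draws a fresh label from the label distribution of the trial. The trial is then run on these packets. Those that it abandons return to the pool. After the last round, run \Res\ on the pool.

Choose $0<\gamma\le\eta$ with $nm\gamma/\eta\le\eta/2$, and condition on a value of $N$ with $|N-x|\le\gamma x$. In each round the pool size $k$ satisfies $|k/y-1|\le\gamma/\eta$. Given the past, the number of participants is $\mathrm{Bin}(k,m/y)$. This law is within $m\gamma/\eta+O(1/x)$ of the Poisson law of mean $m$ in total variation. A trial delivers at most $n$ packets. Hence, for large $x$, each round delivers at least $s-\eta$ packets in conditional expectation.

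Suppose that $y\ge\eta x$ still holds after $J$ rounds. Then the deliveries fall short of the sum of their conditional means by at least $\eta x$. The difference is a martingale with variance at most $Jn^2$, so this event has probability $O(1/x)$. Otherwise, at most $(\eta+\gamma)x\le2\eta x$ packets remain.

Also $\pr(|N-x|>\gamma x)=O(1/x)$. By the Cauchy--Schwarz inequality, the expected size of the final pool is thus at most $2\eta x+o(x)$. By Lemma~\ref{lem:res}, the mean duration is at most $nJ+8\eta x+o(x)$. By \eqref{eq:eta}, this is less than $w$ for large $w$.
\end{IEEEproof}

An admissible algorithm defines a \emph{windowed protocol}. Its $i$-th CRI serves the arrivals in $((i-1)w,iw]$, and starts at time $iw$ or at the end of the previous CRI, whichever is later. Its \emph{truncation} stops every CRI after at most $L$ slots.

\begin{lemma}\label{lem:window}
The windowed protocol is lossless and has finite mean delay. With or without truncation, the time from the end of a window to the end of its CRI has an exponential tail, uniformly over windows and over $L$. The truncation has loss rate at most $2^{-L+cL^{1/3}}$ for a constant $c$ and all $L\ge1$.
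\end{lemma}
\begin{IEEEproof}
The pairs $(N,\tau)$ of batch size and untruncated duration are i.i.d.\ across windows. With $x=\lambda w$, the bound \eqref{eq:mgf} and $N+1\le2^N$ give
\begin{equation}\label{eq:joint}
\E[(N+1)z^\tau]\le 2^{n_0+2}\exp\big(48x/\sqrt{2-z}\big).
\end{equation}
The windows therefore form a D/G/1 queue whose service time has mean less than $w$ and a finite exponential moment. Its waiting times have a uniform exponential tail \cite{Kingman64}, and truncation can only shorten them. The waiting time of a window is independent of its content, and $\E[N\tau]<\infty$. This proves the first two claims.

The loss rate is at most $\E[N\one\{\tau>L\}]/x\le z^{-L}\E[Nz^\tau]/x$. For $L\ge3$ take $z=2(1-L^{-2/3})$. Then $z^{-L}\le2^{-L}e^{2L^{1/3}}$, and \eqref{eq:joint} yields
\[
\eps\le \frac{2^{n_0+2}}{x}\,2^{-L}\,e^{(2+34x)L^{1/3}} .
\]
Enlarging $c$ absorbs the prefactor and covers $L\le2$.
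\end{IEEEproof}

Finally, we record the basic obstacle to fast resolution.

\begin{lemma}\label{lem:pair}
Suppose that two undelivered packets have i.i.d.\ labels, given the feedback so far and the labels of all other packets. Then, with conditional probability at least $2^{-\ell}$, neither is delivered in the next $\ell$ slots. In particular, with probability at least $\frac12m^2e^{-m}2^{-\ell}$, a set of mass $m$ that has not yet been enabled holds two packets that survive the next $\ell$ slots.
\end{lemma}
\begin{IEEEproof}
Consider the fictitious run in which both packets have label $u$. They always transmit together, so neither is delivered. Let $b(u)\in\{0,1\}^\ell$ record when they transmit. If $b(u)=b(v)$, induction over the slots shows that the runs with labels $(u,u)$, $(v,v)$ and $(u,v)$ have the same enabled sets and the same feedback. For i.i.d.\ labels, $b(u)=b(v)$ has probability at least $2^{-\ell}$ by the Cauchy--Schwarz inequality. For the last claim, condition on the set holding exactly two packets.
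\end{IEEEproof}

\section{Throughput and Loss Characterization}\label{sec:analysis}

\subsection{Throughput with packet dropping}

\begin{theorem}\label{thm:cap}
We have $C^*=C$. Hence, for every protocol and for Poisson arrivals of any bounded, possibly time-varying, intensity,
\begin{equation}\label{eq:cap}
\E[S(T)]\le CT\qquad\text{for all }T\ge1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:recycle} and \ref{lem:window} give $C\ge C^*$. The first $T$ slots of any protocol form a trial on the batch of arrivals in $(0,T]$, so $\E[S(T)]\le C^*T$. Now suppose that the mean delay is finite at load $\lambda$. The expected number of arrivals in $(0,T]$ with delay above $\sqrt T$ is then $O(\sqrt T)$. Hence $\E[S(T+\lceil\sqrt T\rceil)]\ge\lambda T-O(\sqrt T)$, which forces $\lambda\le C^*$.
\end{IEEEproof}

\begin{remark}
Every upper bound on $C$ therefore holds for lossy protocols. Conversely, the rate of any finite trial is a lower bound on $C$, however complicated the collisions that it leaves unresolved.
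\end{remark}

\subsection{Optimal loss rate}

\begin{theorem}\label{thm:loss}
If $\lambda\ge C$, then $\eps^*(\lambda,L)\ge1-C/\lambda$ for all $L$, and $\eps^*(\lambda,L)\to1-C/\lambda$ as $L\to\infty$. If $\lambda<C$, there is a constant $c$ such that, for all $L\ge1$,
\begin{equation}\label{eq:loss}
\frac\lambda4\,e^{-\lambda/2}\,2^{-L}\le\eps^*(\lambda,L)\le2^{-L+cL^{1/3}} .
\end{equation}
The upper bound is achieved by truncating a single lossless protocol with finite mean delay.
\end{theorem}
\begin{IEEEproof}
The upper bound in \eqref{eq:loss} follows from Theorem~\ref{thm:cap} and Lemmas~\ref{lem:recycle} and \ref{lem:window}. For $\lambda\ge C$, the lower bound is \eqref{eq:cap}. To approach it, keep each arrival with probability $\lambda'/\lambda$, where $\lambda'<C$, and apply the truncated windowed protocol to the retained traffic. Then let $L\to\infty$ and $\lambda'\uparrow C$.

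For the lower bound in \eqref{eq:loss}, let $m_t$ be the mass of the labels that are enabled for the first time in slot $t$, and put $m=\lambda/2$. This set contains $\lfloor m_t/m\rfloor\ge(m_t-m)/m$ disjoint pieces of mass $m$. None of its packets can be delivered after slot $t+L-1$. By Lemma~\ref{lem:pair}, given the past feedback, each piece loses at least $m^2e^{-m}2^{-L}$ packets on average. Thus the expected number of packets ever delivered from the set is at most
\begin{equation}\label{eq:fresh}
m_t-\kappa\,(m_t-\lambda/2),
\end{equation}
where $\kappa=me^{-m}2^{-L}\le1$. Sum over $t<T$ and use $\sum_{t<T}m_t\le\lambda T$. We obtain $\E[S(T)]\le(1-\kappa/2)\lambda T$, that is, $\eps\ge\kappa/2$.
\end{IEEEproof}

\subsection{Tree protocols}

The term $L^{1/3}$ in \eqref{eq:loss} comes from CRIs that contain many pairs. About $j$ pairs occur with probability of order $j^{-2j}$, and they can share $L$ failed tosses in about $(L/j)^j$ ways. The product is largest for $j$ of order $L^{1/3}$. We now prove that no nested rule escapes this effect.

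\begin{lemma}\label{lem:nested}
For each $m>0$ there is $c>0$ such that the following holds for all large $L$. Every nested algorithm, on any batch of mass at least $m$, leaves a packet undelivered after $L$ slots with probability at least $2^{-L+cL^{1/3}}$.
\end{lemma}
\begin{IEEEproof}
Put $h=L^{-1/3}$, $K=1000/h^2$ and $z=2K/(K+1)$. Then $\sqrt2\le z<2$ and $\sum_{k\ge1}(z/2)^k=K$. Take $L$ so large that $h\le\min\{1/4,m/2\}$ and $1/K\le m^2e^{-m/2}/8$. Define
\[
\varphi(j,\ell)=K^{-1}\min\{z^{-\ell},\,2^{j-\ell}\}.
\]
We claim that, on a batch of mass at least $m/2+2jh$, every nested algorithm fails to deliver all packets within $\ell\ge0$ slots with probability at least $\varphi(j,\ell)$. The lemma follows by taking $j=\lfloor m/(4h)\rfloor$ and $\ell=L$, because $z^{-L}=2^{-L}(1+1/K)^L$ and $L/K=L^{1/3}/1000$.

We use induction on $j$. For $j=0$, apply Lemma~\ref{lem:pair} to a set of mass $m/2$. Let $j\ge1$, and regard an algorithm that has stopped as enabling the empty set.

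We construct one feedback path. In its slot $i=1,\dots,\ell$, let $B_i$ be the enabled set minus the labels enabled in earlier idle slots of the path, and let $b_i$ be the mass of $B_i$.
\begin{itemize}
\item If $b_i<h2^{-i/4}/12$, declare an idle slot and continue.
\item If $b_i>h$, declare a collision and continue.
\item Otherwise, declare a collision, set $A=B_i$, and halt.
\end{itemize}
The union $Z$ of the idle sets has mass less than $h/2$, since $\sum_{i\ge1}2^{-i/4}<6$. If the construction never halts, choose a set $A$ of mass $h/2$, disjoint from $Z$, inside the last collision set. If there was no collision, choose it anywhere in the batch outside $Z$.

The path contains no success, so by nestedness $A$ lies inside every collision set. Let $H$ be the event that $Z$ holds no packet and $A$ holds exactly two. On $H$, the actual feedback follows the path. If the construction never halts, the failure probability is therefore at least
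\[
\pr(H)\ge e^{-h}h^2/8\ge1/K\ge\varphi(j,\ell).
\]

Suppose instead that it halts in slot $i$. Then
\begin{equation}\label{eq:H}
\pr(H)\ge e^{-2h}\,\frac{h^2\,2^{-i/2}}{288}\ge\frac2K\,z^{-i}.
\end{equation}
On $H$, nestedness lets only the two packets in $A$ transmit until both are delivered. Let $\sigma\le\infty$ be the number of further slots that this takes. Lemma~\ref{lem:pair} gives $\pr(\sigma>k\mid H)\ge2^{-k}$.

Given $H$ and the feedback up to slot $i+\sigma$, the packets outside $A\cup Z$ form a batch of mass at least $m/2+2(j-1)h$. The rest of the algorithm is a nested rule on this batch. Put $n=\ell-i$. By the induction hypothesis, the conditional failure probability is at least $g(\sigma)$, where
\[
g(k)=\begin{cases}\varphi(j-1,n-k),&k\le n,\\ 1,&k>n.\end{cases}
\]
As $g$ is non-decreasing, $\E[g(\sigma)\mid H]\ge\sum_{k\ge1}2^{-k}g(k)$. For $k\le n$ we have $g(k)\ge\frac12z^{i+k}\varphi(j,\ell)$. For the remaining terms, $Kz^\ell\varphi(j,\ell)\le1$ gives
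\[
\sum_{k>n}2^{-k}g(k)=2^{-n}\ge\sum_{k>n}2^{-k}\,\tfrac12z^{i+k}\varphi(j,\ell).
\]
Hence $\E[g(\sigma)\mid H]\ge\frac12Kz^i\varphi(j,\ell)$. Multiplying by \eqref{eq:H} completes the induction.
\end{IEEEproof}

\begin{theorem}\label{thm:tree}
For every $\lambda>0$ there is $c>0$ such that $\eps^*_{\mathsf t}(\lambda,L)\ge2^{-L+cL^{1/3}}$ for all large $L$. For $\lambda<0.487$,
\begin{equation}
\log_2\eps^*_{\mathsf t}(\lambda,L)=-L+\Theta(L^{1/3}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $f$ be the bound of Lemma~\ref{lem:nested} for $m=\lambda/2$. Let $m_t$ be the mass admitted in slot $t$, with $m_t=0$ if no CRI starts there. If $m_t\ge\lambda/2$, the expected loss of that CRI is at least $\max\{f,m_t-L\}\ge fm_t/(2L)$. Hence \eqref{eq:fresh} holds with $\kappa=f/(2L)$, and summing as before gives $\eps\ge f/(4L)$. Decreasing $c$ absorbs the factor $4L$.

For the upper bound, by Lemma~\ref{lem:window} it suffices to find a nested admissible algorithm. We use the first-come first-served splitting algorithm \cite[Sec.~4.3.2]{Bertsekas92}. Each of its rounds is nested and starts from an interval of mass $1.266$. It delivers all packets in an initial segment of that interval and leaves the remaining labels Poisson. The rounds are i.i.d., and the mean mass cleared exceeds $0.487$ times the mean duration.

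Run such rounds on a batch of mass $\lambda w$ while enough mass remains, and finish with \Res. By Wald's identity, the duration $\tau$ satisfies $\E[\tau]\le\lambda w/0.487+O(1)$, which is less than $w$ for large $w$. If this algorithm has not finished after $n_0$ slots, interrupt it. Run \Res\ on the enabled set of the most recent collision, if there is one, and then on all remaining packets. The result is nested. Its mean duration is at most $\E[\tau]+\E[(4N+2)\one\{\tau>n_0\}]$, which is less than $w$ for large $n_0$.
\end{IEEEproof}

\section{Timeliness Results and Discussion}\label{sec:results}

\subsection{Average AoI}

Assign each packet independently and uniformly to one of $\nodes\ge2$ sources, so that every source generates Poisson traffic of rate $\lambda/\nodes$. Protocols are those of Sec.~\ref{sec:model}. Like the scheme in \cite{Munari25}, they use neither the identity nor the age of a source. Unlike in \cite{Munari25}, two packets of one source contend separately instead of replacing one another.

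Let $\delta(t)$ be the time since the arrival of the freshest delivered packet of a reference source, with $\delta(t)=t$ if there is none. The average AoI is
\[
\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\E[\delta(t)]\,dt .
\]
Instantaneous delivery of every packet would give $\Delta=\nodes/\lambda$. Let $\Delta^*$ be the infimum of $\Delta$ under contention limit $L$.

\begin{theorem}\label{thm:age}
As $\nodes,L\to\infty$, we have $\Delta^*/\nodes\to1/\min\{\lambda,C\}$. If $\lambda<C$, there are $c_1,c_2>0$ such that, for all large $\nodes$ and $L$,
\begin{equation}
c_1\nodes2^{-L}-\frac1\lambda\le\Delta^*-\frac\nodes\lambda\le\nodes2^{-L+c_2L^{1/3}}+c_2 .
\end{equation}
Thus a bounded excess over $\nodes/\lambda$ requires $L\ge\log_2\nodes-O(1)$, and $L=\log_2\nodes+O((\log\nodes)^{1/3})$ suffices. For tree protocols and $\lambda<0.487$, the limit needed is $\log_2\nodes+\Theta((\log\nodes)^{1/3})$.
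\end{theorem}
\begin{IEEEproof}
Write $r=\lambda(1-\eps)$ for the throughput. We show that $\Delta\ge(\nodes-1)/r$ for every protocol. We also show that $\Delta\le\nodes/r+O(1)$ for a truncated windowed protocol, uniformly over large $\nodes$ and $L$. All claims then follow from Theorems~\ref{thm:loss} and \ref{thm:tree}, whose upper bounds use such protocols.

Let $M(t,s)$ count the packets that arrive in $[t-s,t]$ and are delivered by time $t$. Sources are assigned independently of the contention. Hence, for $s<t$,
\[
\pr(\delta(t)>s)=\E\big[(1-1/\nodes)^{M(t,s)}\big].
\]
Also $\int_s^T\E[M(t,s)]\,dt\le s\,\E[S(T)]$. Apply Jensen's inequality and Fatou's lemma along a sequence on which $\E[S(T)]/T\to r$. This gives
\[
\Delta\ge\int_0^\infty(1-1/\nodes)^{rs}\,ds\ge(\nodes-1)/r .
\]

For the upper bound, fix $t$ and number the windows completed by time $t$ backwards, as $k=1,2,\dots$. Extend the sequence before time zero with i.i.d.\ fictitious windows. Let $N_k$ be the size of window $k$. Let $A_k$ be the event that it holds a packet of the reference source that is eventually delivered. The $A_k$ are independent, with common probability $p=rw/\nodes+O(\nodes^{-2})$.

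The windows whose CRI is unfinished at time $t$ are $1,\dots,J$ for some $J\ge0$. By Lemma~\ref{lem:window}, $J$ has an exponential tail, uniformly in $t$ and $L$. We have $\delta(t)\le w(R+1)$, where $R=\min\{k>J:A_k\text{ occurs}\}$. Put $H_k=\min\{i\ge1:A_{k+i}\text{ occurs}\}$. Then
\[
R=H_0+\sum\nolimits_{k\ge1}\one\{A_k,\ J\ge k\}\,H_k .
\]
Here $\E[H_0]=1/p$ and $\E[\one\{A_k\}H_k^2]\le2/p$. Moreover, $\pr(A_k,J\ge k)\le\E[N_k\one\{J\ge k\}]/\nodes$. By the Cauchy--Schwarz inequality, the $k$-th term of the sum has mean at most
\[
\Big(\frac{2\,\E[N_k\one\{J\ge k\}]}{\nodes p}\Big)^{1/2}=O\big(\pr(J\ge k)^{1/4}\big).
\]
These bounds are summable. Therefore $\E[\delta(t)]\le w/p+O(1)=\nodes/r+O(1)$.
\end{IEEEproof}

\subsection{Counting the waiting time}

The exponent in Theorem~\ref{thm:loss} does not deteriorate as the load approaches $C$, because packets can wait before they contend. Theorem~\ref{thm:cap} also shows that long delays are then unavoidable. For a protocol started empty, let $\hat\eps(D)$ be the supremum over integers $T\ge1$ of the expected number of arrivals in $(0,T]$ with delay above $D$, divided by $\lambda T$. Similarly, let $\hat d=\sup_Td(T)$.

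\begin{theorem}\label{thm:delay}
Let $\lambda<C$, and let $v>0$ solve $\lambda(e^v-1)=Cv$. For any protocols, which may drop packets and may depend on $D$,
\begin{equation}\label{eq:sp}
\limsup_{D\to\infty}\frac{-\ln\hat\eps(D)}{D}\le Cv\le\frac{2C(C-\lambda)}{\lambda}.
\end{equation}
Moreover, there are absolute constants $c,\eta_0>0$ such that, if $0<\eta\le\eta_0$ and $C-\eta\le\lambda\le C$, every protocol has
\begin{equation}\label{eq:mean}
\hat d\ge\frac{c}{\eta\ln(1/\eta)} .
\end{equation}
In particular, no protocol has finite mean delay at $\lambda=C$.
\end{theorem}
\begin{IEEEproof}
Let $N$ count the arrivals in $(0,T]$, and let $Y\le N$ count those still undelivered at time $T+D$. Raise the arrival rate on $(0,T]$ to $\mu>C$, keeping the protocol unchanged. The likelihood ratio is $\Lambda=(\mu/\lambda)^Ne^{-(\mu-\lambda)T}$. The protocol may now lose many packets, but \eqref{eq:cap} still applies. With H\"older's inequality, for $q>1$ we obtain
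\begin{align}
\mu T-C(T+D)&\le\E[Y\Lambda]\notag\\
&\le\E[Y]^{1-1/q}\,\E[N\Lambda^q]^{1/q}.\label{eq:holder}
\end{align}
Putting $\nu=\lambda(\mu/\lambda)^q$, a direct computation gives
\begin{equation}\label{eq:renyi}
\E[N\Lambda^q]=\nu T\,e^{T(\nu-\lambda-q(\mu-\lambda))}.
\end{equation}

For \eqref{eq:sp}, take $\mu=\lambda e^v$. Then
\[
0<\mu\ln(\mu/\lambda)-\mu+\lambda=v(\mu-C),
\]
so indeed $\mu>C$. With $T=\lceil(CD+1)/(\mu-C)\rceil$, the left side of \eqref{eq:holder} is at least $1$. Since $\E[Y]\le\lambda T\hat\eps(D)$, the limit superior in \eqref{eq:sp} is at most
\[
\frac{C}{\mu-C}\cdot\frac{\nu-\lambda-q(\mu-\lambda)}{q-1}.
\]
As $q\downarrow1$ this tends to $Cv$. The second inequality in \eqref{eq:sp} follows from $C/\lambda=(e^v-1)/v\ge1+v/2$.

For \eqref{eq:mean}, take $D=0$, $\mu=\lambda+2\eta$, $q=\ln(1/\eta)$ and $T_0=\lceil1/(q\eta^2)\rceil$. The number of integer times at which a packet is waiting is at most its delay plus one. Hence some integer $T\in(T_0,2T_0]$ has $\E[Y]\le2\lambda(\hat d+1)$. By \eqref{eq:renyi},
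\[
\E[N\Lambda^q]^{1/q}=(\nu T)^{1/q}e^{O(q\eta^2T)}=O(1).
\]
The left side of \eqref{eq:holder} is at least $\eta T\ge1/(q\eta)$, which proves \eqref{eq:mean} for small $\eta$. At $\lambda=C$ we may let $\eta\to0$, so $\hat d=\infty$. As $Td(T)$ is non-decreasing, this forces $\limsup_Td(T)=\infty$.
\end{IEEEproof}

\begin{remark}
The quantity $Cv$ is the delay exponent of an M/D/1 queue with service rate $C$. By Lemma~\ref{lem:window}, a positive exponent is achievable at every $\lambda<C$. At $\lambda=0.347$, the age-optimal load reported for the untruncated algorithm in \cite{Munari25}, the bound $C<0.569$ gives $v<0.92$. The exponent is then below $0.76$ bits per slot. Hence a deadline counted from arrival is strictly harder to meet at this load than a contention limit of the same length.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

On the Poisson collision channel with ternary feedback, early termination cannot increase the capacity, and truncating one suitable lossless protocol attains the optimal loss exponent at every load below it. With $L$ slots of contention the best loss rate is then $2^{-L+O(L^{1/3})}$, and tree protocols cannot avoid the cube-root term. For protocols that ignore source identity and age, about $\log_2\nodes$ slots are necessary and sufficient for essentially ideal freshness below capacity.

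These results are asymptotic, and we have not optimized their constants. We have also not determined whether non-nested protocols can remove the cube-root term, nor the exact exponent for deadlines counted from arrival.

\begin{thebibliography}{99}
\bibitem{Capetanakis79} J.~Capetanakis, ``Tree algorithms for packet broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.
\bibitem{Tsybakov78} B.~S. Tsybakov and V.~A. Mikhailov, ``Free synchronous packet access in a broadcast channel with feedback,'' \emph{Probl. Inf. Transm.}, vol.~14, no.~4, 1978.
\bibitem{Massey81} J.~L. Massey, ``Collision-resolution algorithms and random-access communications,'' in \emph{Multi-User Communication Systems}. Springer, 1981.
\bibitem{Pippenger81} N.~Pippenger, ``Bounds on the performance of protocols for a multiple-access broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~2, 1981.
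\bibitem{Molle82} M.~L. Molle, ``On the capacity of infinite population multiple access protocols,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~3, 1982.
\bibitem{Bertsekas92} D.~Bertsekas and R.~Gallager, \emph{Data Networks}, 2nd~ed. Prentice Hall, 1992.
\bibitem{Tsybakov87} B.~S. Tsybakov and N.~B. Likhanov, ``Upper bound on the capacity of a random multiple-access system,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.
\bibitem{Paterakis89} M.~Paterakis, L.~Georgiadis, and P.~Papantoni-Kazakos, ``A full sensing window random-access algorithm for messages with strict delay constraints,'' \emph{Algorithmica}, vol.~4, 1989.
\bibitem{Panwar93} S.~S. Panwar, D.~Towsley, and Y.~Armoni, ``Collision resolution algorithms for a time-constrained multiaccess channel,'' \emph{IEEE Trans. Commun.}, vol.~41, 1993.
\bibitem{Chen22} X.~Chen, K.~Gatsis, H.~Hassani, and S.~Saeedi Bidokhti, ``Age of information in random access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~10, 2022.
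\bibitem{Munari25} A.~Munari and \v{C}.~Stefanovi\'c, ``On the role of early-termination for age of information in tree-based random access protocols,'' arXiv:2506.04793, 2025.
\bibitem{Goldberg26} L.~A. Goldberg and J.~Lapinskas, ``The instability of all backoff protocols,'' arXiv:2602.21315, 2026.
\bibitem{Tsybakov91} B.~S. Tsybakov and N.~B. Likhanov, ``Lower bound for the delay in a random multiple-access system,'' \emph{Probl. Inf. Transm.}, vol.~27, 1991.
\bibitem{Hajek94} B.~Hajek, N.~B. Likhanov, and B.~S. Tsybakov, ``On the delay in a multiple-access system with large propagation delay,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, 1994.
\bibitem{Hajek82} B.~Hajek and T.~van Loon, ``Decentralized dynamic control of a multiaccess broadcast channel,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~3, 1982.
\bibitem{Cidon88} I.~Cidon and M.~Sidi, ``Conflict multiplicity estimation and batch resolution algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~1, 1988.
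\bibitem{Newport14} C.~Newport, ``Radio network lower bounds made easy,'' in \emph{Proc. DISC}, 2014.
\bibitem{Zhang26} R.~Zhang, R.~Combes, and S.~Yang, ``Symmetry breaking over multiway channels,'' arXiv:2611.09466, 2026.
\bibitem{Sahai08} A.~Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.
\bibitem{Atar15} R.~Atar and N.~Merhav, ``Information-theoretic applications of the logarithmic probability comparison bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10, 2015.
\bibitem{Kingman64} J.~F.~C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~60, 1964.
\end{thebibliography}

\end{document}
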